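\documentclass[11pt]{article}
\usepackage{a4wide,amsmath,amssymb}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\pf}{\noindent{\bf Proof. }}
\newcommand{\eop}{\hfill$\Box$\medskip}
\newtheorem{Th}{Theorem}[section]
\newtheorem{Le}[Th]{Lemma}
\newtheorem{Pro}[Th]{Proposition}
\newtheorem{rem}[Th]{Remark}

\begin{document}

\title{Linear spaces of normality preserving perturbations\\ and the geometry of the spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a normal $n\times n$ matrix $A$ we study the largest dimension $\delta(A)$ of a real vector space of matrices $E$ for which $A+E$ is normal. The essentially Hermitian perturbations of Reis da Silva and Brandts, applied to pairs of eigenvalues, give $\delta(A)\geq\lfloor 5n/2\rfloor$. We prove that equality holds if the eigenvalues are distinct and in strictly convex position, for instance on a circle or a parabola, and we find all extremal spaces in that case. If the eigenvalues are distinct with no three on a line, and $n\geq 9$, then $\delta(A)\leq n^2/4+4$. This bound is attained for each even $n\geq10$, and only by spectra that lie on a hyperbola. Finally, for $n\geq16$ we show that the largest dimension of an irreducible real space of normal matrices that is not essentially Hermitian equals $(n-3)^2+7$.
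\end{abstract}

{\bf Keywords:} normal matrix, normality preserving perturbation, essentially Hermitian matrix, linear space of matrices, convex position, quadratic curve.

\section{Introduction}
A Hermitian matrix stays normal under all perturbations from a real vector space of dimension $n^2+1$, spanned by the Hermitian matrices and $iI$. An arbitrary normal matrix stays normal under the perturbations that are diagonal in a fixed orthonormal eigenbasis, but these have real dimension $2n$ only. Reis da Silva and Brandts \cite{ReBr} described what lies between these two examples for {\em essentially Hermitian} perturbations, that is, for matrices $\theta H+\alpha I$ with $H$ Hermitian, $|\theta|=1$ and $\alpha\in\CC$. Such a perturbation preserves the normality of $A$ exactly when it couples only eigenvalues that lie on a common line with direction $\theta$. Any two eigenvalues lie on a line. Splitting the spectrum into pairs therefore yields, for every normal $A$, a real space of normality preserving perturbations of dimension $\lfloor 5n/2\rfloor$. Without three collinear eigenvalues, no splitting into essentially Hermitian blocks yields more.

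In this paper we ask whether other perturbations can fill a larger space. Write $\delta(A)$ for the largest possible dimension, and let the eigenvalues of $A$ be distinct. We prove that $\delta(A)=\lfloor 5n/2\rfloor$ if they are in strictly convex position. This covers unitary matrices with simple spectrum, and the simple spectra on a parabola that arise in the augmentations of \cite{ReBr}. On the remaining type of nondegenerate quadratic curve the answer is different: if $n\geq10$ is even and each branch of a hyperbola carries $n/2$ eigenvalues, then $\delta(A)=n^2/4+4$. Among spectra of that size without three collinear points this value is the maximum, and reaching it forces the spectrum onto a hyperbola. The same method determines, for $n\geq16$, how large an irreducible real space of normal matrices can be if it is not contained in one space of essentially Hermitian matrices. The answer is $(n-3)^2+7$.

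Linear families of normal matrices have been considered before. Maxwell \cite{Max} determined the structure of algebras of normal matrices. Over the complex scalars, an affine space of normal matrices has dimension at most $n$; see Rubei \cite{Rub}. Real lines of normal matrices are characterized in \cite[Theorem 4.9]{ReBr}, and Bhatia \cite{Bha} used normal paths such as these to bound spectral variation. In real algebraic geometry, commuting linear families of Hermitian matrices occur as determinantal representations of hyperbolic varieties, in the work of Shamovich and Vinnikov \cite{ShVi} and of Kummer and Shamovich \cite{KuSh}. We are not aware of an earlier study of $\delta(A)$, or of the irreducible extremal problem. Both are in the tradition of Gerstenhaber's theorem on spaces of nilpotent matrices. From Draisma, Kraft and Kuttler \cite{DrKrKu}, who generalized that theorem, we borrow the idea of degenerating a space under a group action.

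\subsection{Outline}
Section \ref{prelim} translates the problem into commutator identities. Section \ref{convex} solves it for spectra in strictly convex position, and Section \ref{hyper} treats hyperbolas. In Section \ref{general} we attach a directed graph to a space of normal matrices and use it to show that the hyperbola is extremal. The graph is used again in Section \ref{large}, on irreducible spaces. Section \ref{ill} contains examples.

\subsection{Notation}
Dimensions are real, unless the space is said to be complex.
\begin{itemize}
\item $\HH_n$ is the space of Hermitian $n\times n$ matrices, and $e_1,\dots,e_n$ is the standard basis of $\CC^n$.
\item $\EE_n(\theta)=\theta\HH_n+\CC I$ for $|\theta|=1$. Its dimension is $n^2+1$.
\item $E=H_E+iK_E$, with $H_E,K_E\in\HH_n$, is the Toeplitz decomposition of $E$.
\item $[X,Y]=XY-YX$. Thus $E$ is normal if and only if $[H_E,K_E]=0$.
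\item $\det(u,v)=u_1v_2-u_2v_1$, where a number $\lambda\in\CC$ is read as the vector $(\re\lambda,\im\lambda)$.
\item $\nu(n)$ is the exponent of the largest power of $2$ that divides $n$.
\end{itemize}

\section{Preliminaries}\label{prelim}
The question of this paper is the following.

\bigskip\noindent
{\bf Normality preserving spaces. }{\em Let $A$ be a normal $n\times n$ matrix. Determine the largest dimension $\delta(A)$ of a real vector space $\VV$ of complex matrices such that $A+E$ is normal for all $E\in\VV$.}

\subsection{Normal spaces}
A {\em normal space} is a real vector space that consists of normal matrices. For normal $A$ and real $t$,
\[ [H_{A+tE},K_{A+tE}]=t\left([H_A,K_E]+[H_E,K_A]\right)+t^2[H_E,K_E]. \]
If $\VV$ is as in the problem, both coefficients vanish on $\VV$, and $\VV+\RR A+\CC I$ is a normal space. Hence $\delta(A)$ is the largest dimension of a normal space that contains $A$. In every normal space, polarization gives
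\begin{equation}\label{polar} [H_E,K_F]+[H_F,K_E]=0\qquad\mbox{for all } E,F\in\VV. \end{equation}
Applying an invertible real $2\times2$ matrix to all pairs $(H_E,K_E)$ preserves normal spaces, and so does adding $\CC I$. Thus $\delta(A)$ depends only on the eigenvalues of $A$, up to invertible real affine maps of the plane.

We call $\VV$ {\em essentially Hermitian} if $\VV\subset\EE_n(\theta)$ for some $\theta$. We call it {\em irreducible} if its elements have no common invariant subspace other than $0$ and $\CC^n$. An invariant subspace of a normal matrix is invariant under its adjoint. Therefore $\CC^n$ is an orthogonal sum of invariant subspaces on which $\VV$ restricts to irreducible normal spaces, its {\em blocks}, and $\VV$ is contained in the direct sum of its blocks. If $\VV$ contains a diagonal matrix with distinct eigenvalues, these subspaces are spanned by standard basis vectors.

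Split an orthonormal eigenbasis of $A$ into pairs, with one vector left over if $n$ is odd. On each pair take $\EE_2(\theta)$, where $\theta$ is the direction of a line through the two eigenvalues. On the remaining vector take $\CC$. The direct sum is a normal space containing $A$, which we call a {\em pairing space}. It shows that
\begin{equation}\label{lower} \delta(A)\geq\lfloor 5n/2\rfloor\qquad\mbox{for every normal }A. \end{equation}

\subsection{A normal space in an eigenbasis of one of its elements}
Call $A\in\VV$ {\em regular} if no element of $\VV$ has more distinct eigenvalues than $A$. A matrix with $n$ distinct eigenvalues is always regular.

\begin{Le}\label{entries} Let $A=\diag(\lambda_1,\dots,\lambda_n)$, with $\lambda_j=x_j+iy_j$, be regular in the normal space $\VV$. For each $E\in\VV$ and $j\neq k$ there is an $s_{jk}\in\CC$ such that
\begin{equation}\label{sjk} \big((H_E)_{jk},(K_E)_{jk}\big)=s_{jk}\,(x_j-x_k,\;y_j-y_k). \end{equation}
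\end{Le}
\pf By (\ref{polar}) with $F=A$ we have $(x_j-x_k)(K_E)_{jk}=(y_j-y_k)(H_E)_{jk}$. This settles the case $\lambda_j\neq\lambda_k$. It remains to show that the compression of $E$ to each eigenspace of $A$ is scalar.

Let $A$ have $p$ distinct eigenvalues. For all but finitely many unimodular $\theta$, the Hermitian part of $\theta A$ has the same eigenspaces as $A$. For real $t$, the Hermitian part of the normal matrix $\theta(A+tE)$ has at most $p$ distinct eigenvalues, so no eigenvalue splits near $t=0$. By first order perturbation theory, the compression of $H_{\theta E}$ to each eigenspace is scalar. Two nonparallel values of $\theta$ give the claim. \eop

\subsection{Two results from the literature}
\begin{Th}[Adams, Lax and Phillips \cite{AdLaPh}]\label{ALP} A real subspace of $\HH_n$ whose nonzero elements are all invertible has dimension at most $2\nu(n)+1$.
\end{Th}

An {\em infinitesimal motion} of a graph with vertices at points $\lambda_j\in\RR^2$ is a family of vectors $q_j\in\RR^2$ with $q_j-q_k\perp\lambda_j-\lambda_k$ for each edge $jk$.

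\begin{Th}[Bolker and Roth \cite{BoRo}]\label{BR} Place the vertices of the complete bipartite graph $K_{a,b}$, with $a,b\geq3$, at distinct points of the plane, no three on a line. If the points do not all lie on a conic, then the space of infinitesimal motions has dimension three.
\end{Th}

\section{Eigenvalues in convex position}\label{convex}
We say that $\lambda_1,\dots,\lambda_n$ are in {\em strictly convex position} if they are distinct and each is a vertex of their convex hull. In this section $A=\diag(\lambda_1,\dots,\lambda_n)$ has such a spectrum.

\subsection{A definite quadratic form}
Let $n\geq2$ and number the eigenvalues counterclockwise. A point just outside the midpoint of the edge from $\lambda_n$ to $\lambda_1$ can be added as a further vertex. After a translation we may thus assume that $0,\lambda_1,\dots,\lambda_n$ are the vertices of a convex polygon, in counterclockwise order. Let $\tau_j$ be the direction of a line that meets this polygon only in $\lambda_j$, and put
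\[ d_{jj}=\tau_j,\qquad d_{jk}=\lambda_j-\lambda_k\quad(k\neq j). \]
Turn the line through $\lambda_j$ and $0$ counterclockwise about $\lambda_j$, over an angle $\pi$. By convexity it takes the directions $d_{j1},\dots,d_{jn}$ in this order. The cotangents of the turning angles therefore satisfy
\begin{equation}\label{order} \sigma_{j1}>\sigma_{j2}>\dots>\sigma_{jn},\qquad\mbox{where }\ \sigma_{jk}=\frac{\re(\overline{\lambda_j}d_{jk})}{\im(\overline{\lambda_j}d_{jk})}. \end{equation}
For pairs $f=(h,g)$ and $f'=(h',g')$ of vectors in $\CC^n$, define
\[ \omega(f,f')=h^*g'-g^*h'\qquad\mbox{and}\qquad b(f)=H_Ag-K_Ah. \]
We say that $f$ has {\em type $k$} if $(h_j,g_j)$ is a complex multiple of $(\re d_{jk},\im d_{jk})$ for every $j$. The form $\sum_{k<l}\omega(f_k,f_l)$ in the next proof is familiar from the theory of the Maslov index \cite{Tho}, but we need nothing from that theory.

\begin{Le}\label{key} Let $f_k$ have type $k$ for $k=1,\dots,n$. If $\omega(f_k,f_l)=0$ for all $k<l$ and $\sum_kb(f_k)=0$, then all $f_k$ are zero.
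\end{Le}
\pf Put $c(f)=H_Ah+K_Ag$. Since no $\lambda_j$ is zero, $b(f)$ and $c(f)$ determine $f$, and expanding the products shows that
\[ \omega(f,f')=\sum_j|\lambda_j|^{-2}\Big(\overline{c(f)_j}\,b(f')_j-\overline{b(f)_j}\,c(f')_j\Big). \]
Write $b_{jk}=b(f_k)_j$. As $f_k$ has type $k$, we have $c(f_k)_j=\sigma_{jk}b_{jk}$. Hence
\[ 0=\sum_{k<l}\omega(f_k,f_l)=\sum_j|\lambda_j|^{-2}\sum_{k<l}(\sigma_{jk}-\sigma_{jl})\,\overline{b_{jk}}\,b_{jl}. \]
Substitute $\sigma_{jk}-\sigma_{jl}=\sum_{k\leq p<l}(\sigma_{jp}-\sigma_{j,p+1})$ and use $\sum_{l>p}b_{jl}=-\sum_{k\leq p}b_{jk}$. This gives
\[ 0=-\sum_j|\lambda_j|^{-2}\sum_{p=1}^{n-1}(\sigma_{jp}-\sigma_{j,p+1})\,|b_{j1}+\dots+b_{jp}|^2. \]
By (\ref{order}) all these partial sums vanish, as do the full sums. Thus $b(f_k)=c(f_k)=0$ for all $k$. \eop

\subsection{Irreducible spaces}
We apply Lemma \ref{key} to the perturbations that, to first order, move each eigenvalue along its supporting line.

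\begin{Pro}\label{irr} If an irreducible normal space $\VV$ of $n\times n$ matrices contains a matrix with eigenvalues in strictly convex position, then $\dim\VV\leq n+2\nu(n)+1$.
\end{Pro}
\pf The case $n=1$ is clear. For $n\geq2$ we may assume that $\CC I\subset\VV$ and that $A\in\VV$ is normalized as above. The subspace
\[ \VV_\tau=\{E\in\VV\mid E_{jj}\in\RR\tau_j\mbox{ for all }j\} \]
has codimension at most $n$. Let $0\neq E\in\VV_\tau$. By (\ref{polar}), the matrix
\[ N_E=H_AK_E-K_AH_E \]
is Hermitian. We will show that it is invertible. Since $E\mapsto N_E$ is linear, Theorem \ref{ALP} then gives $\dim\VV_\tau\leq2\nu(n)+1$, which proves the statement.

By Lemma \ref{entries} and the definition of $\VV_\tau$, the pair $f_k=(H_Ee_k,K_Ee_k)$ has type $k$. Moreover,
\[ \omega(f_k,f_l)=[H_E,K_E]_{kl}=0\qquad\mbox{and}\qquad b(f_k)=N_Ee_k. \]
Let $J=\{k\mid f_k\neq0\}$. The matrices $H_E$, $K_E$ and $N_E$ vanish outside $J\times J$. If $\xi$ is supported on $J$ and $N_E\xi=0$, then Lemma \ref{key}, applied to the pairs $\xi_kf_k$, shows that $\xi=0$. So the $J\times J$ block of $N_E$ is invertible.

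Now let $F\in\VV$ and $k\notin J$. Let $f$ be obtained from $(H_Fe_k,K_Fe_k)$ by replacing the entries outside $J$ by zero. By Lemma \ref{entries}, $f$ has type $k$. Applying (\ref{polar}) to $e_k$, and using $H_Ee_k=K_Ee_k=0$, we find
\begin{equation}\label{column} H_EK_Fe_k=K_EH_Fe_k. \end{equation}
This says that $\omega(f_l,f)=0$ for all $l\in J$. Choose $\xi$ supported on $J$ with $N_E\xi=-b(f)$. Apply Lemma \ref{key} with $\xi_lf_l$ in the positions $l\in J$, with $f$ in position $k$, and with zero elsewhere. It gives $f=0$.

Thus the span of the $e_l$ with $l\in J$ is invariant under every $F\in\VV$. Since $J$ is not empty and $\VV$ is irreducible, $J=\{1,\dots,n\}$. \eop

\subsection{The extremal spaces}
Adding the bounds for the blocks now solves the problem for convex spectra.

\begin{Th}\label{main1} Let $A$ be a normal $n\times n$ matrix with eigenvalues in strictly convex position. Then
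\[ \delta(A)=\lfloor 5n/2\rfloor, \]
and the normal spaces of this dimension that contain $A$ are exactly the pairing spaces.
\end{Th}
\pf Let $\VV$ be a normal space containing $A$. Proposition \ref{irr} applies to each of its blocks. The number $5m/2-(m+2\nu(m)+1)$ equals $1/2$ for $m=1$, equals $0$ for $m=2$, and is at least $1$ for $m\geq3$. Hence $\dim\VV\leq5n/2$, and (\ref{lower}) gives the value of $\delta(A)$.

If $\dim\VV=\lfloor5n/2\rfloor$, the same count shows that $\VV$ is the full direct sum of its blocks. All of them have order two and dimension five, apart from at most one block $\CC$. Consider a block of order two, on the indices $1,2$ say. For $E$ in this block,
\[ 0=[H_E,K_E]_{12}=s_{12}\det(E_{11}-E_{22},\lambda_1-\lambda_2). \]
Both factors are real-linear in $E$. The first is not identically zero, because the diagonal matrices have dimension four. So the second is identically zero. Together with (\ref{sjk}), this shows that the block is $\EE_2(\theta)$ with $\theta=(\lambda_1-\lambda_2)/|\lambda_1-\lambda_2|$. \eop

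\begin{rem}{\rm Theorem \ref{main1} applies to distinct eigenvalues on an ellipse, on a parabola, or on one branch of a hyperbola. Its hypothesis is stable under small changes of the eigenvalues.}
\end{rem}

\section{Eigenvalues on a hyperbola}\label{hyper}
Let $A$ have distinct eigenvalues on a hyperbola. After a real affine change of coordinates,
\begin{equation}\label{hyp} A=X+iX^{-1},\qquad X=\diag(x_1,\dots,x_n), \end{equation}
with distinct nonzero real numbers $x_j$. The sign of $x_j$ tells on which branch $\lambda_j$ lies.

\subsection{A space of quadratic dimension}\label{constr}
Suppose first that $n=2a$ and that each branch carries $a$ eigenvalues. By Sylvester's law of inertia there is an invertible $C$ with
\[ X=C^*\begin{bmatrix}0&I_a\\ I_a&0\end{bmatrix}C. \]
For $M\in\HH_a$ and $z\in\CC$, consider the Hermitian matrices
\begin{equation}\label{space} H=C^*\begin{bmatrix}M&zI_a\\ \overline{z}I_a&0\end{bmatrix}C\qquad\mbox{and}\qquad K=C^{-1}\begin{bmatrix}0&zI_a\\ \overline{z}I_a&-M\end{bmatrix}(C^*)^{-1}. \end{equation}
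They satisfy $HK=|z|^2I$, and taking adjoints gives $KH=|z|^2I$. The matrices $H+iK$ therefore form a normal space of dimension $a^2+2$. It contains $A$, for $M=0$ and $z=1$. Neither $H$ nor $K$ can be definite, so the space meets $\CC I$ only in zero. Adding $\CC I$, we obtain a normal space of dimension $a^2+4$.

\subsection{The role of the smaller branch}
For any division of the eigenvalues over the branches, the excess of $\delta(A)$ over (\ref{lower}) is governed by the branch with fewer eigenvalues.

\begin{Th}\label{main2} Let $A$ be a normal $n\times n$ matrix with distinct eigenvalues on a hyperbola. Suppose that one branch carries exactly $a$ of them, where $1\leq a\leq n/2$. Then
\[ (a-1)(a-4)\ \leq\ \delta(A)-\lfloor5n/2\rfloor\ \leq\ a^2. \]
\end{Th}
\pf Use the space of Section \ref{constr} on $a$ eigenvalues from each branch, and a pairing space on the others. The direct sum has dimension $a^2+4+\lfloor5n/2\rfloor-5a$, which is the lower bound.

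For the upper bound, we may assume that exactly $a$ of the $x_j$ in (\ref{hyp}) are positive. It suffices to prove, for any number $0\leq a\leq n$ of positive $x_j$, that an irreducible normal space $\VV\ni A$ satisfies
\begin{equation}\label{hypirr} \dim\VV\leq a^2+n+2\nu(n)+1. \end{equation}
Indeed, summing (\ref{hypirr}) over the blocks of an arbitrary space gives at most $a^2+5n/2$.

By Lemma \ref{entries}, the matrix $K_F+X^{-1}H_FX^{-1}$ is real diagonal for every $F\in\VV$. Let $\WW$ consist of those $E\in\VV$ for which
\[ K_E=-X^{-1}H_EX^{-1}\qquad\mbox{and}\qquad (H_E)_{jk}=0\ \mbox{ whenever }x_j>0\mbox{ and }x_k>0. \]
Its codimension is at most $n+a^2$. By Theorem \ref{ALP}, it is enough to show that $H_E$ is invertible for $0\neq E\in\WW$.

Put $T=X^{-1}H_E$. Then $0=[H_E,K_E]=T^2-XT^2X^{-1}$, so $T^2$ is diagonal. Let $J=\{j\mid(T^2)_{jj}\neq0\}$. Since $T$ commutes with $T^2$, the matrix $H_E$ is block diagonal with respect to $J$ and its complement, and its block on $J$ is invertible. On the complement we have $H_EX^{-1}H_E=0$. Partition the complement by the sign of $x_j$, so that $H_E$ and $X$ restrict to
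\[ \begin{bmatrix}0&Q\\ Q^*&P\end{bmatrix}\qquad\mbox{and}\qquad\begin{bmatrix}X_+&0\\0&X_-\end{bmatrix}, \]
with $X_-$ negative definite. Then $QX_-^{-1}Q^*=0$ gives $Q=0$, after which $PX_-^{-1}P=0$ gives $P=0$. Hence $H_E$ and $K_E$ vanish outside $J\times J$, and $J$ is not empty.

Let $F\in\VV$ and $k\notin J$, and let $h$ be the part of $H_Fe_k$ that is supported on $J$. The corresponding part of $K_Fe_k$ is $-x_k^{-1}X^{-1}h$. Equation (\ref{column}) holds as before, and now reads
\[ (X^{-1}-x_k^{-1}I)\,H_E\,X^{-1}h=0. \]
All three factors are invertible on $J$, so $h=0$. Thus $J$ spans an invariant subspace of $\VV$, and irreducibility gives $J=\{1,\dots,n\}$. \eop

\section{Spectra without three collinear eigenvalues}\label{general}
We next show that the space of Section \ref{constr} is optimal for $n\geq10$, even among all spectra without three collinear points.

\subsection{A directed graph on the eigenvalues}
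The following lemma replaces a normal space by the span of its leading terms. An arc of a directed graph on $\{1,\dots,n\}$ is written $j\to k$. To each arc we attach the linear functional
\[ r_{jk}(p)=\det(p_j-p_k,\lambda_j-\lambda_k),\qquad p=(p_1,\dots,p_n)\in(\CC^2)^n. \]

\begin{Le}\label{graph} Let $A=\diag(\lambda_1,\dots,\lambda_n)$ be regular in the normal space $\VV$. Then there exist a set $G$ of arcs $j\to k$, all with $\lambda_j\neq\lambda_k$, and a complex subspace $\DD\subset(\CC^2)^n$, such that
\begin{itemize}
\item[\rm(a)] $\dim\VV=|G|+\dim_\CC\DD$;
\item[\rm(b)] if $j\to l$ and $l\to k$ are in $G$, then $\lambda_j,\lambda_l,\lambda_k$ are collinear;
\item[\rm(c)] if $j\to k$ is in $G$, then $r_{jk}$ vanishes on $\DD$.
\end{itemize}
\end{Le}
\pf Let $\VV_\CC$ be the complex span of the pairs $(H_E,K_E)$ with $E\in\VV$. These pairs are Hermitian, so $\dim_\CC\VV_\CC=\dim\VV$. By (\ref{polar}), the complex bilinear map
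\[ \beta\big((H,K),(H',K')\big)=[H,K']+[H',K] \]
vanishes on $\VV_\CC\times\VV_\CC$. We identify pairs of diagonal matrices with elements of $(\CC^2)^n$. By Lemma \ref{entries}, each element of $\VV_\CC$ is the sum of such a pair and a linear combination of the pairs
\[ w_{jk}=\big((x_j-x_k)e_je_k^*,\ (y_j-y_k)e_je_k^*\big),\qquad\lambda_j\neq\lambda_k. \]
Give $e_je_k^*$ the weight $2^j-2^k$. Weights add under matrix multiplication, the diagonal has weight zero, and the off-diagonal weights are distinct and nonzero.

The {\em leading term} of a nonzero element of $\VV_\CC$ is its nonzero component of highest weight. The leading terms of weight zero, together with $0$, form a subspace $\DD$. Let $G$ consist of the arcs for which $w_{jk}$ is a leading term. Gaussian elimination in order of decreasing weight gives (a).

Taking the component of highest possible weight in $\beta(w,w')=0$ shows that $\beta$ vanishes on any two leading terms. Finally,
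\[ \beta(w_{jl},w_{lk})=\det(\lambda_j-\lambda_l,\lambda_l-\lambda_k)\,e_je_k^*\quad(j\neq k),\qquad \beta(p,w_{jk})=r_{jk}(p)\,e_je_k^*. \]
This proves (c), and also (b), which is trivial for $j=k$. \eop

\subsection{The hyperbola is extremal}
For a set $G$ of arcs, let $s(G)$ be the dimension of the space of linear relations among its functionals $r_{jk}$. This number is additive over connected components and does not decrease when arcs are added. Parts (a) and (c) of Lemma \ref{graph} give
\begin{equation}\label{stress} \dim\VV\leq2n+s(G). \end{equation}

\begin{Th}\label{main3} Let $A$ be a normal $n\times n$ matrix with distinct eigenvalues, no three of which are collinear. If $n\leq8$, then $\delta(A)=\lfloor5n/2\rfloor$. If $n\geq9$, then
\begin{equation}\label{quarter} \delta(A)\leq\frac{n^2}{4}+4. \end{equation}
For $n\geq9$, equality in {\rm(\ref{quarter})} implies that $n$ is even and that the eigenvalues lie on a hyperbola and occupy both branches. Equality holds whenever each branch of a hyperbola carries $n/2$ eigenvalues.
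\end{Th}
\pf Let $\VV\ni A$ be a normal space. Consider a connected component $G'$, with $m$ vertices, of the graph from Lemma \ref{graph}. By (b), it has no directed path through three distinct vertices. If $G'$ contains both $j\to k$ and $k\to j$, it therefore contains no other arc. Then $m=2$ and $s(G')=1$.

Otherwise each vertex is a source or a sink, and $G'$ is a subgraph of a complete bipartite graph $K_{a,b}$ with $a+b=m$. If a vertex $j$ has degree at most two, the functionals of its edges are independent as functions of $p_j$, because no three eigenvalues are collinear. These edges occur in no relation and can be removed. In particular, $s(K_{a,b})=0$ if $\min(a,b)\leq2$.

If $a,b\geq3$, mark two sources and two sinks, and delete the $(a-2)(b-2)$ edges between unmarked vertices. The remaining graph carries no relation, as is seen by removing first the unmarked vertices and then the marked ones. Hence
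\begin{equation}\label{kab} s(G')\leq s(K_{a,b})\leq(a-2)(b-2)\leq(m-4)^2/4,\qquad m\geq6. \end{equation}
The ratio $(m-4)^2/(4m)$ is strictly increasing for $m\geq4$ and equals $1/2$ at $m=8$. Summing over the components, we find $s(G)\leq n/2$ if $n\leq8$, and $s(G)\leq(n-4)^2/4$ if $n\geq9$. With (\ref{stress}) and (\ref{lower}), this proves the statement for $n\leq8$, and (\ref{quarter}).

Suppose that $n\geq9$ and that equality holds. Then $G$ is connected and all inequalities in (\ref{kab}) are equalities. So $a=b=n/2$, and the functionals of $K_{a,b}$ have rank $ab-(a-2)(b-2)=2n-4$. Their coefficients are real, so their common kernel in $(\RR^2)^n$ has dimension four. Rotating each $p_j$ over a right angle maps this kernel onto the space of infinitesimal motions of $K_{a,b}$. By Theorem \ref{BR} the eigenvalues lie on a conic, which is nondegenerate since no three of them are collinear. As $n^2/4+4>5n/2$, Theorem \ref{main1} excludes an ellipse, a parabola, and a single branch of a hyperbola.

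The last statement follows from Section \ref{constr}. \eop

\begin{rem}{\rm For odd $n\geq9$, Theorems \ref{main2} and \ref{main3} place the maximum of $\delta(A)$ over these spectra between $(n-1)^2/4+6$ and $(n^2-1)/4+4$. We have not determined its exact value. Nor do we know whether $\delta(A)=\lfloor5n/2\rfloor$ for almost all spectra when $n\geq9$.}
\end{rem}

\section{Large irreducible spaces}\label{large}
We now drop all assumptions on the spectrum, and ask how close an irreducible normal space can come to the dimension $n^2+1$ without being essentially Hermitian.

\subsection{A construction}\label{arrow}
Let $n\geq4$ and fix a nonzero $u\in\CC^{n-3}$. For $M\in\HH_{n-3}$, $\rho\in\RR$ and $z_1,z_2\in\CC$, put
\[ L=\begin{bmatrix}\rho&z_1&z_2\\ \overline{z_1}&0&0\\ \overline{z_2}&0&0\end{bmatrix},\qquad w=\begin{bmatrix}0\\ z_2\\ -z_1\end{bmatrix},\qquad E=\begin{bmatrix}M&uw^*\\ wu^*&iL\end{bmatrix}. \]
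Here $K_E=0\oplus L$. Since $Lw=0$, we have $K_EH_E=0$, and hence also $H_EK_E=0$. The last diagonal entry of $E$ is zero, so these matrices and $\CC I$ together span a normal space of dimension $(n-3)^2+7$.

This space contains a matrix with eigenvalues $0$, $1$ and $i$, so it is not essentially Hermitian. An orthogonal projection that commutes with the space commutes with all $M\oplus0$ and all $0\oplus L$. The matrices $L$ generate the full $3\times3$ matrix algebra, so the projection is scalar on each of the two diagonal blocks. Taking $w\neq0$ shows that the two scalars agree. Thus the space is irreducible.

\subsection{Three dimension bounds}
The first bound shows that a large space has many collinear eigenvalues.

\begin{Le}\label{collinear} Let $A$ be regular in the normal space $\VV$. If no line contains more than $c$ eigenvalues of $A$, counted with multiplicity, then $\dim\VV\leq2n+\max\{n^2/4,\;n(c-1)\}$.
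\end{Le}
\pf Call a vertex of the graph in Lemma \ref{graph} {\em mixed} if it has both an incoming and an outgoing arc. By (b), a mixed vertex and all its neighbors lie on one line, so it has at most $c-1$ neighbors. Charge each arc to its tail if the tail is mixed, and otherwise to its head if the head is mixed. A mixed vertex is charged at most once for each neighbor, and the uncharged arcs run from a source to a sink. With $f$ mixed vertices this gives
\[ |G|\leq f(c-1)+(n-f)^2/4. \]
The right-hand side is convex in $f\in[0,n]$. Now use (a). \eop

Next, assume that $\CC I\subset\VV$ and put $\KK=\{K_E\mid E\in\VV\}$. The complex algebra generated by $\KK$ contains $I$ and is closed under adjoints. It is therefore unitarily similar to $\bigoplus_j\CC^{a_j\times a_j}\otimes I_{b_j}$, where $\sum_j a_jb_j=n$, and its commutant has complex dimension $\sum_jb_j^2$.

\begin{Le}\label{commutant} With this notation,
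\[ \dim\VV\ \leq\ \dim\KK+\sum_jb_j^2\ \leq\ \sum_j(a_j^2+b_j^2). \]
\end{Le}
\pf If $K_E=0$, then $E$ is Hermitian and commutes with $\KK$ by (\ref{polar}). This bounds the kernel of $E\mapsto K_E$. The image $\KK$ lies in the Hermitian part of the algebra, which has dimension $\sum_ja_j^2$. \eop

\begin{Le}\label{three} Let $\WW\subset\HH_q$, with $1\leq q\leq3$, be a real space of singular matrices without a common null vector. Then $q=3$, $\dim\WW\leq5$, and $\WW$ is irreducible.
\end{Le}
\pf In a suitable orthonormal basis, an element of $\WW$ of maximal rank is $\Lambda\oplus0$ with $\Lambda$ invertible. Add to it $t$ times an element $\left[\begin{smallmatrix}P&B\\ B^*&Y\end{smallmatrix}\right]$ of $\WW$. The rank cannot increase, so the Schur complement $tY-t^2B^*(\Lambda+tP)^{-1}B$ vanishes for small real $t$. Hence
\[ Y=0,\qquad B^*\Lambda^{-1}B=0,\qquad B^*\Lambda^{-1}P\Lambda^{-1}B=0. \]
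As there is no common null vector, some element $W_0$ has a block $B_0\neq0$. Thus $\Lambda$ is indefinite, so it has order two and $q=3$.

The vectors $B$ form a real subspace of $\CC^2$ on which a real quadratic form of signature $(2,2)$ vanishes. Its dimension is at most two. If $W\in\WW$ has $B=0$, the third identity for $W_0$ and $W_0+W$ gives $B_0^*\Lambda^{-1}P\Lambda^{-1}B_0=0$. This confines the block $P$ of $W$ to a space of dimension three. So $\dim\WW\leq5$.

If $\WW$ were reducible, the determinant of one of its diagonal blocks would vanish identically. That block would satisfy the hypotheses with $q\leq2$, which we have excluded. \eop

\subsection{Optimality of the construction}
\begin{Th}\label{main4} Let $n\geq16$. The largest dimension of an irreducible normal space of $n\times n$ matrices that is not essentially Hermitian is $(n-3)^2+7$.
\end{Th}
\pf Section \ref{arrow} provides a space of this dimension. Suppose that $\VV$ is irreducible and not essentially Hermitian, and that
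\begin{equation}\label{big} \dim\VV\geq(n-3)^2+8=n^2-6n+17. \end{equation}
We may assume that $\CC I\subset\VV$.

Take a regular $A\in\VV$ and diagonalize it. By Lemma \ref{collinear}, some line contains $c$ of its eigenvalues, where $n(c-1)\geq n^2-8n+17$. Thus $c\geq n-6$. Multiply $\VV$ by a unimodular number that makes this line horizontal. By (\ref{sjk}), every $K_E$ then has a diagonal principal submatrix on the corresponding $c$ indices. Hence $\dim\KK\leq n^2-c(c-1)\leq13n-42$, and Lemma \ref{commutant} gives
\begin{equation}\label{eleven} \sum_jb_j^2\geq n^2-19n+59\geq11. \end{equation}

Put $n_j=a_jb_j$, with $n_1$ the largest. We have $a_j^2+b_j^2\leq n_j^2+1$, and the function $m\mapsto m^2+1$ is superadditive on the positive integers. If $n_1\leq n-4$, the $n_j$ can be divided into two groups, each with sum at least four. Lemma \ref{commutant} then gives $\dim\VV\leq(n-4)^2+18$, contrary to (\ref{big}). So $q=n-n_1\leq3$. The indices $j>1$ contribute at most $9$ to (\ref{eleven}), and therefore $b_1\geq2$. If also $a_1\geq2$, then $a_1^2+b_1^2\leq n^2/4+4$ and $\dim\VV\leq n^2/4+14$, again contrary to (\ref{big}). We conclude that $a_1=1$.

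In a suitable orthonormal basis we thus have
\[ K_E=\kappa(E)I+\begin{bmatrix}0&0\\0&L_E\end{bmatrix},\qquad H_E=\begin{bmatrix}*&Z_E^*\\ Z_E&*\end{bmatrix}, \]
where $\kappa(E)\in\RR$, $L_E\in\HH_q$ and $Z_E$ are real-linear in $E$. Here $q\geq1$, because $\VV$ is not essentially Hermitian. The $L_E$ have no common null vector, since such a vector would belong to the first summand of the algebra.

Normality of $E$ gives $L_EZ_E=0$. If some $L_E$ were invertible, $Z_E$ would vanish on a dense subset of $\VV$, hence on all of $\VV$, and $\VV$ would be reducible. So all $L_E$ are singular. By Lemma \ref{three}, $q=3$, $\dim\KK\leq6$, and the only other summand has $(a_2,b_2)=(3,1)$. Lemma \ref{commutant} now gives $\dim\VV\leq6+(n-3)^2+1$, which contradicts (\ref{big}). \eop

\begin{rem}{\rm The construction is valid for all $n\geq4$. We make no claim about its optimality for $n<16$.}
\end{rem}

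\section{Illustrations}\label{ill}

\subsection{Illustrations belonging to Section \ref{convex}}
Let $X$ be real diagonal with distinct entries, so that $A=X+iX^2$ has its eigenvalues on a parabola. For Hermitian $T$ with $T^2=I$, put $E=T+i(XT+TX)$. Then
\[ A+tE=(X+tT)+i\left((X+tT)^2-t^2I\right) \]
is normal for all real $t$. The matrices $T$ with $\lfloor n/2\rfloor$ negative eigenvalues form a manifold of dimension $2\lfloor n^2/4\rfloor$. Thus the normality preserving normal perturbations of $A$ depend on quadratically many parameters, although by Theorem \ref{main1} no linear space of them has dimension above $5n/2$.

For $X=\diag(-1,0,1)$, and $T$ the reflection in the plane orthogonal to $(1,1,1)$, we obtain
\[ A=\begin{bmatrix}-1+i&0&0\\0&0&0\\0&0&1+i\end{bmatrix},\qquad E=\frac13\begin{bmatrix}1-2i&-2+2i&-2\\-2+2i&1&-2-2i\\-2&-2-2i&1+2i\end{bmatrix}. \]
No entry of $E$ is zero, so the normal space $\RR A+\RR E+\CC I$ is irreducible. Its dimension is four, which is the bound of Proposition \ref{irr} for $n=3$.

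\subsection{Illustrations belonging to Sections \ref{hyper} and \ref{general}}
Let $D=\diag(1,\dots,a)$ and $X=D\oplus(-D)$, and compare
\[ A_1=X+iX^2\qquad\mbox{with}\qquad A_2=X+iX^{-1}. \]
Neither matrix has three collinear eigenvalues. By Theorems \ref{main1} and \ref{main3}, $\delta(A_1)=\delta(A_2)=5a$ for $a\leq4$. For $a=5$ the values are $25$ and $29$, and for $a=50$ they are $250$ and $2504$.

With a suitable $C$, the perturbations of $A_2$ that have $z=0$ in (\ref{space}) are
\[ E=\begin{bmatrix}N&N\\N&N\end{bmatrix}-i\begin{bmatrix}N'&-N'\\-N'&N'\end{bmatrix},\qquad N\in\HH_a,\quad N'=D^{-1}ND^{-1}. \]
For each of them $H_{A_2+E}K_{A_2+E}=I$. The perturbed eigenvalues therefore stay on the hyperbola $xy=1$, just as they stay on straight lines under the $\theta$-Hermitian perturbations of \cite{ReBr}.

\end{document}
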